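# Fingerprinting Without Noise: Optimal Robustness from the Randomness of Training

Claude

*Autonomous unpublished manuscript*

## Abstract

Lin and Shahabi showed how to plant an undetectable fingerprint in the weights of a model, provided that the weights contain additive Gaussian noise. We remove this requirement. We give one scheme that is undetectable for *every* training algorithm and robust for every *diffuse* one. Diffuseness means that the trained model lies at a predictable distance $\rho$ from the average model and that, from any checkpoint, no single direction carries much of the variance $\rho^2$.

Assuming pseudorandom codes, the fingerprint survives every efficient modification of size $(1-\epsilon)\rho$. When $\rho$ accounts for all the randomness of training, no scheme reaches $(1+\epsilon)\rho$. Thus the optimal robustness radius of a diffuse algorithm is its standard deviation. Distance may be measured between weights or between predictions. In the second case the verifier makes only black-box queries on ordinary inputs, and the guarantee covers distillation and reparameterization.

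The main tool is an unconditional *steering* algorithm. Given a Gaussian target, it chooses exactly uniform training coins for which a secret sketch of the trained model lands near the target. It converts any fingerprinting scheme for Gaussian noise into one for all diffuse algorithms. We also show, using extremely lossy functions, that large and evenly spread variance is not enough without the condition on checkpoints.

**Contents.** 1 Introduction · 2 Technical Overview · 3 Preliminaries · 4 New Definitions · 5 Steering a Training Run · 6 Robust Fingerprinting · 7 Diffuseness of Natural Training Algorithms · 8 Limits of Fingerprinting

## 1 Introduction

A provider who releases many models would like to recognize them later, after other parties have changed them, without storing the models and without lowering their quality. Lin and Shahabi [LS26] formalized this task as *fingerprinting*. A secret key is used during training. The resulting models must be computationally indistinguishable from ordinary ones, yet the key must identify every nearby model that an efficient party can produce.

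Their construction applies when the trained weights have the form $w+g$, where $g$ is independent Gaussian noise. Under continuous learning with errors (CLWE), it tolerates changes of norm about $\|g\|/\lambda^{3/4}$, where $\lambda$ is the security parameter. This leaves two basic problems.

First, most training algorithms do not have this form. Their randomness comes from initialization or from earlier steps, and passes through a nonlinear optimization. For such algorithms, [LS26, Section 1.1 and Appendix B] suggests heuristics. Second, the fingerprint is attached to the weights, so reordering neurons erases it. Whether one can verify by inconspicuous black-box queries is left open in [LS26, Remark 4.3].

We address both problems by placing the fingerprint in the randomness that training already uses.

**Our model.** We keep the security games of [LS26]. The adversary chooses training tasks adaptively and sees all the weights of polynomially many fingerprinted models. The verifier holds one key, sampled before any training, and no record of the released models. The distance between two models is either the Euclidean distance between their weights or the root-mean-square difference between their predictions on a test distribution.

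### 1.1 Our results

**Diffuse training algorithms.** View the trained model as a vector $F(r)$, where $r$ is the sequence of training coins. Let $\mu=\mathbb EF$, and call $\rho=(\mathbb E\|F-\mu\|^2)^{1/2}$ the *spread*. For predictions, $\rho^2$ is the contribution of the coins to the variance term of the bias–variance decomposition.

**Definition 1.1** (Informal version of Definition 4.3). *Training is diffuse if, for some $\gamma=\lambda^{-\Omega(1)}$, a typical run has $\|F-\mu\|=(1\pm\gamma)\rho$, and conditioned on each prefix of its coins, $F$ has standard deviation at most $\gamma\rho$ in every direction.*

Gaussian noise in $n$ dimensions is diffuse with $\gamma\approx n^{-1/2}$. In general, a diffuse distribution may be discrete, and recovering the coins from the model may be infeasible.

**Theorem 1.2** (Informal version of Theorem 6.2 and Proposition 8.1). *Assume adaptively robust pseudorandom codes, which follow from subexponential LPN. For every $\epsilon>0$ there is a fingerprinting scheme that is undetectable and sound for every training algorithm, and $(1-\epsilon)\rho$-robust for every diffuse one. If $\rho$ accounts for all the randomness of a diffuse algorithm, no scheme for it is $(1+\epsilon)\rho$-robust.*

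For predictions, the verifier evaluates the suspect on independent samples from the test distribution. The suspect may be any polynomial-size circuit. Distillation, obfuscation and changes of architecture therefore preserve the fingerprint as long as the predictions move by at most $(1-\epsilon)\rho$. The matching attack is to average independently trained models.

Section 7 establishes diffuseness in three settings.

- **Ordinary training of deep networks.** Take any data and loss, and an optimizer such as SGD or Adam that treats identically initialized neurons alike. If no neuron dominates, the radius in weight space is $(1-\epsilon)$ times the total norm of the centered neurons. This uses one training run and leaves the computed function unchanged.
- **Noisy gradient descent with non-quadratic losses.** For smooth convex losses, and for smooth nonconvex losses over a shorter horizon, the noise of all steps counts toward the radius.
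- **Predictions of two-layer networks.** Noiseless gradient descent from a random initialization admits a black-box fingerprint whenever its predictions have spread slightly above $d^{-1/2}$, where $d$ is the input dimension.

The transformation behind Theorem 1.2 also preserves unforgeability, so it extends the scheme of [LS26] itself.

**Theorem 1.3** (Informal version of Corollary 6.3). *Under CLWE, every diffuse algorithm with a fixed spread $\rho$ has an undetectable scheme that is $\Delta$-robust and $O(\Delta)$-unforgeable. Here $\Delta\ge\rho\lambda^{-c'}$ for any desired constant $c'>0$.*

**Limits.** It is natural to hope that the conditions on the output distribution alone, with no reference to prefixes, would suffice. Assuming extremely lossy functions, they do not: a perturbation of negligible norm can then defeat every scheme (Theorem 8.2).

**New tool: steering.** The following statement uses no computational assumption.

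**Theorem 1.4** (Informal version of Theorem 5.1). *Let $P$ be a suitably scaled random linear sketch into $\mathbb R^k$. There is an efficient algorithm that maps $g\sim N(0,I_k)$ to exactly uniform coins $r$. If training is diffuse, then $P(F(r)-\mu)$ equals $g$ up to a small relative error, with overwhelming probability.*

**What we do not prove.** In general our scheme reruns training polynomially many times, so it is a feasibility result. We do not prove that the *predictions* of arbitrary deep networks are diffuse. We obtain unforgeability only at the smaller radius of Theorem 1.3. As in [LS26], adversaries have no verification oracle.

### 1.2 Related work

**Fingerprinting.** The closest work is [LS26]. Christ, Gunn, Malkin and Raykova [CGMR24] also use added Gaussian noise, and their weight detector needs the original model. Fernandez et al. [FCFD23] encode marks in permutations and other symmetries of a network, and extract them by comparison with the original. We borrow their choice of carrier in Section 7.1. Kuditipudi et al. [KHZY+25] test black-box provenance against the recorded order of the training data. Their false-positive rate is rigorous, while their detection power is empirical.

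**Certifying ownership.** Canetti, Goldwasser and Zamir [CGZ26] characterize proofs of ownership against thieves with black-box access to the marked model. Bogdanov, Rosen and Vafa [BRV26] derive black-box proofs of provenance from undetectable backdoors in a constrained class of networks. Both attach a proof to each model. We use one key for all models, and our adversary sees the weights.

**Watermarking samplers.** Pseudorandom codes [CG24; AACD+25] watermark a sampler whose randomness can be approximately recovered from its output. Our verifier recovers no coins. Another approach selects among independent outputs. As Yossef, Patashnik and Zamir [YPZ26] show, selecting among $m$ outputs raises the detection probability to at most $m$ times the false-positive rate. It therefore cannot give negligible soundness error.

**Probabilistic tools.** Without the condition on prefixes, Definition 1.1 is essentially the classical hypothesis under which random projections are nearly Gaussian [DF84]. Steering combines Skorokhod embedding [Sko65] with the filtering idea behind Kyle's insider model [Kyl85] and posterior matching [SF11]. Related couplings with Gaussians appear in central limit theorems [EMZ20] and in vector balancing [LSS22; Erc26]. In particular, [Erc26] completes an adaptive martingale with a Gaussian residual. Estimating a Doob martingale by random continuations, in order to bias an algorithm, is used in [EMM20]. Our setting requires hitting a given vector target without biasing the coins at all.

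## 2 Technical Overview

**Why is a central limit theorem not enough?** The sketch $PF(r)$ of a diffuse model is approximately Gaussian, so one might try to round it as in [LS26]. But the approximation error is far from negligible, and the rounded model need not be a possible output of training. We never edit the model. We only choose its coins, so that approximation errors affect the robustness radius and never the output distribution.

**Steering one coin at a time.** The Doob martingale gives
$$P(F(r)-\mu)=\sum_t r_ta_t,$$
where $a_t$ depends on the earlier coins and can be estimated by completing the run at random. We want this sum to reach $g$.

We keep a residual $z$, initially $g$, which is a centered Gaussian given everything revealed so far. To choose $r_t$, we repeatedly split off from $z$ a tiny independent Gaussian multiple of $a_t$. The multiples form a symmetric random walk. We stop when it leaves $(-1,1)$, and let $r_t$ be the side on which it leaves. The coin is exactly fair, and we have removed almost exactly $r_ta_t$ from $z$.

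On average this uses up $a_ta_t^\top$ of the covariance of $z$. If $\sum_t a_ta_t^\top$ is just below the identity, the final residual is small. We show that diffuseness gives this property after sketching.

**From steering to fingerprinting.** We ask a scheme for Gaussian noise to fingerprint the vector $h\approx P\mu$. It returns $y=h+g$, and we steer toward $g$. If $g$ were truly Gaussian, the released models would be independent of $P$. Then $P$ would preserve the length of any change the adversary makes. This event can be tested without the key of the Gaussian scheme, so it also occurs in the real game. Robustness and unforgeability then reduce to those of the Gaussian scheme.

## 3 Preliminaries

**Notation.** We abbreviate "with probability $1-\mathrm{negl}(\lambda)$" as *w.o.p.*, and take $\lambda$ sufficiently large. As in [LS26], algorithms compute with real numbers and sample Gaussians. The distribution $N(0,\Sigma)$ has covariance $\Sigma$. We write $\|\cdot\|_{\rm op}$ and $\|\cdot\|_{\rm F}$ for the operator and Frobenius norms, and $vv^\top$ for the rank-one operator defined by $v$. For uniform $r\in\{\pm1\}^T$, the symbols $\mathbb E_t$ and $\Pr_t$ denote conditioning on $r_1,\dots,r_t$.

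### 3.1 Concentration

The first fact follows from McDiarmid's inequality. The second consists of the Hanson–Wright inequality and concentration of the norm. The third combines Gaussian concentration with the Brascamp–Lieb inequality [Ver18; BL76].

**Fact 3.1.** *If $Z_i$ are independent mean-zero vectors in a Hilbert space and $\|Z_i\|\le b_i$, then $\|\sum Z_i\|\le2(\lambda\sum b_i^2)^{1/2}$ w.o.p.*

**Fact 3.2.** *Let $z,z'$ be independent standard Gaussian vectors and let $A\succeq0$. W.o.p. both $|z^\top Az-\operatorname{tr}A|$ and $|z^\top Az'|$ are at most $\lambda\|A\|_{\rm F}$. If $z\in\mathbb R^k$, $\eta\le1$ and $\eta^2k\ge\lambda$, then $\|z\|=(1\pm\eta)\sqrt k$ w.o.p.*

**Fact 3.3.** *An $L$-Lipschitz real function of a standard Gaussian vector deviates from its mean by more than $sL$ with probability at most $2e^{-s^2/2}$. Its variance is at most $L^2$, even after each coordinate is conditioned to lie in an interval.*

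We also use a standard argument of John–Nirenberg type.

**Lemma 3.4.** *Let $Y_t$ be a function of $r_1,\dots,r_t$ with values in a normed space, with $Y_0=0$ and $\|Y_t-Y_{t-1}\|\le b$. Suppose that $\Pr_s[\max_{t\ge s}\|Y_t-Y_s\|>b]\le1/2$ for every $s$ and every prefix. Then $\max_t\|Y_t\|\le2b\lambda$ except with probability $2^{-\lambda}$.*

*Proof.* Start a new phase whenever $Y$ has moved by more than $b$ since the current phase began. Within a phase it moves by at most $2b$. Each phase is completed with conditional probability at most $1/2$. So $\lambda$ phases are completed with probability at most $2^{-\lambda}$. ∎

### 3.2 Cryptography

A *zero-bit pseudorandom code* (PRC) of length $k=\mathrm{poly}(\lambda)\ge\lambda$ consists of efficient keyed algorithms $\mathsf{Enc}$ and $\mathsf{Dec}$. Repeated outputs of $\mathsf{Enc}$ are computationally indistinguishable from independent uniform strings in $\{\pm1\}^k$. Every fixed string is rejected by $\mathsf{Dec}$ w.o.p. over the key.

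The code is *adaptively $p$-robust* if no PPT adversary with an encoding oracle finds, with non-negligible probability, a rejected string within Hamming distance $pk$ of a codeword it received.

**Assumption 3.5.** *For every constant $p<1/2$ there is an adaptively $p$-robust zero-bit PRC.*

By [CG24] and [AACD+25, Theorem 1], this follows from the $2^{O(\sqrt\lambda)}$-hardness of learning parity with noise (LPN).

## 4 New Definitions

### 4.1 Fingerprinting through a probe

**Definition 4.1** (Probe). *A probe consists of an efficiently samplable distribution $\mathcal X$ and an efficiently computable map $(w,x)\mapsto f_w(x)\in[-B,B]$, where $w$ is a model and $1\le B\le\mathrm{poly}(\lambda)$. A* suspect *is a polynomial-size circuit $f'$ with values in $[-B,B]$. Norms of functions are taken in $L^2(\mathcal X)$.*

For the *prediction probe*, $\mathcal X$ is the test distribution and $f_w(x)$ is the output of the model. Vector outputs are handled by including a random output index in $x$.

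For the *weight probe*, $\mathcal X$ is uniform on $[n]$ and $f_w(i)=\sqrt n\,w_i$, so that $\|f_w-f_{w'}\|=\|w-w'\|_2$. We assume that trained weights are polynomially bounded, and choose $B$ to cover all vectors within the radii under discussion. A white-box verifier can reject all other vectors outright.

The next definition restates [LS26, Definitions 4.2–4.4] for probes. A training algorithm $\mathsf{Train}^D(\mathsf{spec})$ is a PPT algorithm with sample access to a distribution $D$.

**Definition 4.2.** *A fingerprinting scheme consists of PPT algorithms $\mathsf{Gen}(1^\lambda)$, $\mathsf{FP}^D(\mathsf{sk},\mathsf{spec})$ and $\mathsf{Ver}^{f'}(\mathsf{sk})$. Consider PPT adversaries that adaptively submit pairs $(D,\mathsf{spec})$ to $\mathsf{FP}$, receive models $w_1,w_2,\dots$, and output a suspect $f'$. The scheme is:*

- undetectable *if no such adversary distinguishes $\mathsf{FP}$ from $\mathsf{Train}$ with non-negligible advantage;*
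- sound *if every fixed suspect is rejected w.o.p.;*
- $\Delta$-robust *if w.o.p. $\mathsf{Ver}$ accepts whenever $\|f'-f_{w_j}\|\le\Delta$ for some $j$;*
- $\Delta$-unforgeable *if w.o.p. $\mathsf{Ver}$ rejects whenever $\|f'-f_{w_j}\|>\Delta$ for all $j$.*

A *Gaussian scheme* in dimension $k$ is an undetectable and sound scheme for the algorithm that takes $h\in\mathbb R^k$ as its specification and outputs $h+N(0,I_k)$. Its suspects are vectors, with Euclidean distance. The entries of $h$ are bounded by a polynomial $H$, which we may choose.

### 4.2 Diffuse training algorithms

We decompose a training algorithm as
$$\mathsf{st}\leftarrow\mathsf{Prep}^D(\mathsf{spec}),\qquad r\leftarrow\{\pm1\}^T,\qquad w=\mathsf{Run}(\mathsf{st},r),$$
where $\mathsf{Run}$ is deterministic. Every PPT algorithm has such a decomposition, since $\mathsf{Prep}$ can draw all the data in advance. Any efficient decomposition whose output is within negligible statistical distance of $\mathsf{Train}$ may be used.

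For a fixed state $\mathsf{st}$, put
$$F(r)=f_{\mathsf{Run}(\mathsf{st},r)},\qquad\mu=\mathbb EF,\qquad\rho(\mathsf{st})^2=\mathbb E\|F-\mu\|^2.$$
Let $C_t$ be the covariance operator of $F$ given $r_1,\dots,r_t$. Fix the negligible function $\nu=\lambda^{-\ln\ln\lambda}$. Sections 5 and 6 work with any negligible $\nu$.

**Definition 4.3** (Diffuse state). *A state is $(\rho,\gamma)$-diffuse if, with probability at least $1-\nu$ over $r$,*
$$\big|\,\|F-\mu\|-\rho\,\big|\le\gamma\rho\qquad\text{and}\qquad\|C_t\|_{\rm op}\le\gamma^2\rho^2\quad\text{for all }0\le t\le T.$$
*For a constant $c>0$, it is $c$-diffuse if $\rho(\mathsf{st})\ge1/B$ and it is $(\rho(\mathsf{st}),\lambda^{-c})$-diffuse.*

Our algorithm $\mathsf{FP}$ begins by running $\mathsf{Prep}$. We call the scheme robust *on* a set of states if robustness holds for those queries $j$ whose state lies in the set. The radius may depend on that state, and the other queries are unrestricted.

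## 5 Steering a Training Run

Fix a scale $\rho\ge1/B$, a dimension $k=\mathrm{poly}(\lambda)$, and an accuracy $\eta\le1/10$ such that $1/\eta$ is an integer and $\eta^2k\ge\lambda$. Set
$$\gamma_0=\frac{\eta^4}{k^2\lambda^8},\qquad\zeta=63\sqrt{\gamma_0}\,\lambda^{3/2}=\frac{63\eta^2}{k\lambda^{5/2}},\qquad\delta=\frac{\eta^2}{\lambda^2T},\qquad N=\left\lceil\frac{\lambda B^8T^2}{\zeta^2}\right\rceil.$$
Note that $\gamma_0$ does not depend on $T$ or $B$.

**The sketch.** Sample $x_1,\dots,x_N\leftarrow\mathcal X$ and a $k\times N$ matrix $G$ of independent standard Gaussians. For a function $v$, define
$$Sv=\frac{(v(x_1),\dots,v(x_N))}{\rho\sqrt N},\qquad Pv=\sqrt{1-\eta^2}\;GSv.$$
For a fixed $v$ with values in $[-2B,2B]$, Hoeffding's inequality and Fact 3.2 give, w.o.p.,
$$\big|\,\|Sv\|-\|v\|/\rho\,\big|\le\eta/4,\qquad\|Pv\|=(1\pm2\eta)\sqrt k\,\|Sv\|.\tag{1}$$
W.o.p. all entries of $G$ have magnitude at most $\lambda$. In that case the sketch of every suspect has entries bounded by $H=\lambda\sqrt NB^2$.

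**Theorem 5.1** (Steering). *There are PPT algorithms $h\leftarrow\mathsf{Center}(P,\mathsf{st})$ and $r\leftarrow\mathsf{Steer}(P,\mathsf{st},g)$, using $\mathsf{Run}$ as a black box, with the following properties for an independent $g\sim N(0,I_k)$.*

1. *For every fixed $P$, $\mathsf{st}$ and $h$, the coins $r$ are exactly uniform.*
2. *If $\mathsf{st}$ is $(\rho,\gamma_0)$-diffuse and $P$ is sampled as above, then w.o.p. $\|PF(r)-(h+g)\|\le3\eta\sqrt k$.*

We first analyze steering for an abstract sequence of vectors. We then show that diffuse training supplies a suitable sequence.

### 5.1 Embedding a Gaussian into fair coins

A *rule* is a randomized procedure that outputs $a_t\in\mathbb R^k$ after seeing $r_1,\dots,r_{t-1}$. Its randomness is independent of $g$.

> **$\mathsf{Walk}(g)$**
>
> 1. Set $z\leftarrow g$ and $\Sigma\leftarrow I_k$.
> 2. For $t=1,\dots,T$:
>    - Obtain $a=a_t$ from the rule, and set $s_t\leftarrow0$.
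>    - While $|s_t|<1$ and $\Sigma-\delta^2aa^\top\succeq\delta I$, for at most $\lambda/\delta^2$ steps, sample
> $$\xi\sim N\big(\delta^2a^\top\Sigma^{-1}z,\ \ \delta^2-\delta^4a^\top\Sigma^{-1}a\big)$$
> and update $z\leftarrow z-\xi a$, $\ \Sigma\leftarrow\Sigma-\delta^2aa^\top$, $\ s_t\leftarrow s_t+\xi$.
>    - Let $r_t$ be the sign of $s_t$, or a uniform sign if $s_t=0$.
> 3. Return $r$.

**Lemma 5.2.** *Let $g\sim N(0,I_k)$. The output of $\mathsf{Walk}(g)$ is uniform and independent of the rule's randomness. Suppose further that, when the rule is given uniform coins, w.o.p.*
$$\Big\|\sum_ta_ta_t^\top-(1-\eta^2)I\Big\|_{\rm op}\le\frac{\eta^2}{\lambda},\qquad\Big(\sum_t\|a_t\|^4\Big)^{1/4}\le\frac\eta\lambda.\tag{2}$$
*Then w.o.p. $\|g-\sum_tr_ta_t\|\le2\eta\sqrt k$.*

*Proof.* Let the *history* consist of the rule's randomness and all the values $\xi$ and $r_t$ produced so far. It determines $\Sigma$. We claim that $z\sim N(0,\Sigma)$ given the history, and that each new $\xi$ is $N(0,\delta^2)$ independently of the history.

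For the induction step, take independent $\xi^*\sim N(0,\delta^2)$ and $z^*\sim N(0,\Sigma-\delta^2aa^\top)$. Then $z^*+\xi^*a\sim N(0,\Sigma)$. Conditioned on this sum being $z$, the law of $\xi^*$ is exactly the one sampled by the algorithm. Hence $(\xi,z-\xi a)$ has the law of $(\xi^*,z^*)$, which proves the claim.

**Uniformity.** The stopping condition of loop $t$ is unchanged if all its steps are negated. So $r_t$ is uniform given the earlier history and the length of loop $t$.

**Accuracy.** By the claim, the history can be generated from independent $N(0,\delta^2)$ steps, without reference to $g$. Consider the *free process*, which generates it in this way but omits the test on $\Sigma$. Let $\tau_t\le\lambda$ be $\delta^2$ times the length of loop $t$. In the free process the $\tau_t$ are i.i.d. By symmetry they are independent of $r$ and of the rule's randomness, and hence of all the $a_t$.

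A block of $\delta^{-2}$ steps sums to a standard Gaussian. It forces the walk out of $(-1,1)$ with probability at least $0.04$. Thus w.o.p. every walk exits within the step limit. Also w.o.p. every step has magnitude at most $\delta\sqrt\lambda$, so
$$|s_t-r_t|\le\delta\sqrt\lambda\quad\text{for all }t.\tag{3}$$
By Wald's identity, $\mathbb E\tau_t=\mathbb Es_t^2=1\pm O(\delta\sqrt\lambda)$. Here the failure of (3) contributes negligibly, by Cauchy–Schwarz and the bound $|s_t|\le1+\max|\xi|$.

Condition on vectors $a_t$ satisfying (2). By Fact 3.1, w.o.p.
$$\Big\|\sum_t(\tau_t-\mathbb E\tau_t)a_ta_t^\top\Big\|_{\rm F}\le2\lambda^{3/2}\cdot\frac{\eta^2}{\lambda^2}=o(\eta^2).$$
The final matrix $\Sigma=I-\sum_t\tau_ta_ta_t^\top$ therefore satisfies $\|\Sigma-\eta^2I\|_{\rm op}=o(\eta^2)$. Since $\Sigma$ only decreases and $\delta=o(\eta^2)$, the omitted test would never have failed. So the free and actual histories agree w.o.p.

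The claim and Fact 3.2 now show that the final residual has $\|z\|\le1.5\,\eta\sqrt k$ w.o.p. We have $g=z+\sum_ts_ta_t$, and (2) implies $\|a_t\|\le1$. By (3), the total error is at most $1.5\,\eta\sqrt k+T\delta\sqrt\lambda\le2\eta\sqrt k$. ∎

### 5.2 The martingale of a diffuse state

Define
$$d_t=\tfrac12\big(\mathbb E[F\mid r_{<t},\,r_t=1]-\mathbb E[F\mid r_{<t},\,r_t=-1]\big),$$
which depends only on $r_{<t}$. Put $M_t=\sum_{s\le t}r_sd_s$ and $Q_t=\sum_{s\le t}d_sd_s^\top$. Then $M_t=\mathbb E_tF-\mu$. Orthogonality of martingale increments gives $C_t=\mathbb E_t[Q_T-Q_t]$.

**Lemma 5.3.** *For a $(\rho,\gamma_0)$-diffuse state and uniform coins, w.o.p. $|\operatorname{tr}Q_T-\rho^2|\le\zeta\rho^2$ and $\|Q_T\|_{\rm F}\le\zeta\rho^2$.*

*Proof.* Write $\gamma=\gamma_0$ and divide $F$ by $\rho$, so that $\|M_T\|\le2B^2$ always. Let $\mathsf{Bad}$ be the failure event in Definition 4.3. Then
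$$\|M_t\|\le\mathbb E_t\|M_T\|\le1+\gamma+2B^2\Pr\nolimits_t[\mathsf{Bad}].$$
Doob's maximal inequality shows that $\max_t\|M_t\|\le2$ except with probability $4B^2\nu$.

Let $t^*$ be the first time at which one of the following fails, with $t^*=\infty$ if none does:
$$\|C_t\|_{\rm op}\le\gamma^2,\qquad\|M_t\|\le2,\qquad\operatorname{tr}Q_t\le5,\qquad\|Q_t\|_{\rm F}\le10\gamma\lambda.$$
Put $d'_t=d_t\mathbf 1[t\le t^*]$, which also depends only on $r_{<t}$. Define $M'$ and $Q'$ from these increments. Since $d_td_t^\top\preceq C_{t-1}$, we always have
$$\|d'_t\|\le\gamma,\quad\|M'_t\|\le3,\quad\operatorname{tr}Q'_T\le6,\quad\|Q'_T\|_{\rm F}\le11\gamma\lambda,\quad\mathbb E_s[Q'_T-Q'_s]\preceq\gamma^2I.$$

**The Frobenius norm.** Expand the square, and condition the term of index $t$ on $r_{<t}$:
$$\mathbb E_s\|Q'_T-Q'_s\|_{\rm F}^2\le2\sum_{t>s}\mathbb E_s\langle d'_t,(Q'_T-Q'_{t-1})d'_t\rangle\le2\gamma^2\,\mathbb E_s\operatorname{tr}Q'_T\le12\gamma^2.$$
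The norm $\|Q'_t-Q'_s\|_{\rm F}$ is nondecreasing in $t$. Markov's inequality and Lemma 3.4 with $b=5\gamma$ give $\max_t\|Q'_t\|_{\rm F}\le10\gamma\lambda$ w.o.p.

**The trace.** The process
$$Y_t=\|M'_t\|^2-\operatorname{tr}Q'_t=2\sum_{s\le t}r_s\langle M'_{s-1},d'_s\rangle$$
is a martingale with increments of magnitude at most $6\gamma$. Jensen's inequality gives $\langle M'_{t-1},d'_t\rangle^2\le\mathbb E_{t-1}\langle M'_T,d'_t\rangle^2$. Therefore
$$\mathbb E_s(Y_T-Y_s)^2\le4\,\mathbb E_s\langle M'_T,Q'_TM'_T\rangle\le396\gamma\lambda.$$
Kolmogorov's maximal inequality and Lemma 3.4 with $b=30\sqrt{\gamma\lambda}$ give $\max_t|Y_t|\le60\sqrt\gamma\,\lambda^{3/2}\le1$ w.o.p.

**Removing the stopping time.** Suppose all these events hold and $\mathsf{Bad}$ does not. The primed and unprimed processes agree up to and including $t^*$. If $t^*$ were finite, the first, second and fourth conditions would hold at $t^*$. So would the third, since $\operatorname{tr}Q_{t^*}=\|M_{t^*}\|^2-Y_{t^*}\le5$. Hence $t^*=\infty$.

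It follows that $\|Q_T\|_{\rm F}\le10\gamma\lambda\le\zeta$ and $|\operatorname{tr}Q_T-1|\le|Y_T|+3\gamma\le\zeta$. ∎

### 5.3 Proof of Theorem 5.1

The algorithm $\mathsf{Center}$ averages $PF$ over independent runs. The algorithm $\mathsf{Steer}$ runs $\mathsf{Walk}(g)$ with the rule that takes $a_t$ to be the average of
$$\tfrac12\big(PF(r_{<t},1,r')-PF(r_{<t},-1,r')\big)$$
over fresh uniform completions $r'$. By Fact 3.1, polynomially many samples ensure that w.o.p.
$$\|h-P\mu\|\le\delta,\qquad\|a_t-Pd_t\|\le\delta\quad\text{for all }t.\tag{4}$$
The first assertion follows from Lemma 5.2.

For the second, regard $P$ as part of the rule's randomness. We check (2) for uniform coins independent of $P$. Fix coins satisfying Lemma 5.3, and put $A=\sum_t(Sd_t)(Sd_t)^\top$.

By Hoeffding's inequality, w.o.p. $\langle Sd_s,Sd_t\rangle=\langle d_s,d_t\rangle/\rho^2\pm\zeta/T$ for all $s,t$. The trace and Frobenius norm of $A$ equal those of the Gram matrix of the vectors $Sd_t$, and likewise for $Q_T$ and the $d_t$. Thus
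$$|\operatorname{tr}A-1|\le2\zeta,\qquad\|A\|_{\rm F}\le2\zeta.$$
Apply Fact 3.2 to each entry of $GAG^\top$ and to each vector $GSd_t$. W.o.p.,
$$\|GAG^\top-I\|_{\rm op}\le4k\lambda\zeta=O(\eta^2\lambda^{-3/2}),\qquad\sum_t\|GSd_t\|^4\le4k^2\|A\|_{\rm F}^2=O(\eta^4\lambda^{-5}).$$
By (4), replacing $Pd_t$ with $a_t$ changes each left side of (2) by $O(T\delta)=O(\eta^2/\lambda^2)$. This proves (2).

Finally, $PF(r)=P\mu+\sum_tr_tPd_t$. Lemma 5.2 and (4) bound its distance from $h+g$ by $2\eta\sqrt k+(T+1)\delta\le3\eta\sqrt k$. ∎

## 6 Robust Fingerprinting

### 6.1 Fingerprinting construction

Let $\Pi_0=(\mathsf{Gen}_0,\mathsf{FP}_0,\mathsf{Ver}_0)$ be a Gaussian scheme in dimension $k$. Its *lift at scale $\rho$* is the following scheme.

> **$\mathsf{Gen}(1^\lambda)$.** Sample $\mathsf{sk}_0\leftarrow\mathsf{Gen}_0(1^\lambda)$ and a sketch $P$. Return $(\mathsf{sk}_0,P)$.
>
> **$\mathsf{FP}^D((\mathsf{sk}_0,P),\mathsf{spec})$.**
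> 1. Sample $\mathsf{st}\leftarrow\mathsf{Prep}^D(\mathsf{spec})$ and $h\leftarrow\mathsf{Center}(P,\mathsf{st})$.
> 2. Sample $y\leftarrow\mathsf{FP}_0(\mathsf{sk}_0,h)$ and $r\leftarrow\mathsf{Steer}(P,\mathsf{st},y-h)$.
> 3. Return $\mathsf{Run}(\mathsf{st},r)$.
>
> **$\mathsf{Ver}^{f'}(\mathsf{sk}_0,P)$.** Query $f'$ at $x_1,\dots,x_N$. Return $\mathsf{Ver}_0(\mathsf{sk}_0,Pf')$.

Key generation and verification depend on the training algorithm only through the bounds $T$ and $B$.

### 6.2 Construction guarantees

**Theorem 6.1** (Lifting). *For every training algorithm and probe, the lift is undetectable and sound. Moreover, for $\alpha,\alpha'\le1$:*

1. *If $\Pi_0$ is $\alpha\sqrt k$-robust, the lift is $(\alpha-7\eta)\rho$-robust on $(\rho,\gamma_0)$-diffuse states.*
2. *If $\Pi_0$ is $\alpha'\sqrt k$-unforgeable and all states are $(\rho,\gamma_0)$-diffuse, the lift is $(\alpha'+10\eta)\rho$-unforgeable.*

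We prove this in Section 6.3, together with Lemma 6.4, which supplies a suitable Gaussian scheme. They yield our main result.

**Theorem 6.2** (Optimal robustness). *Under Assumption 3.5, for all constants $\epsilon\in(0,1)$ and $c>0$, every training algorithm and probe admit an undetectable and sound scheme that is $(1-\epsilon)\rho(\mathsf{st})$-robust on $c$-diffuse states.*

*Proof.* Choose a constant $\eta\le\epsilon/30$ with $1/\eta$ an integer. Lemma 6.4 gives a Gaussian scheme with $\alpha=1-\epsilon/2$, so $\alpha-7\eta\ge1-3\epsilon/4$.

Here $\gamma_0$ is a fixed inverse polynomial in the security parameter. Run the construction with security parameter $\lceil\lambda^b\rceil$, where the constant $b>0$ is small enough that $\gamma_0\ge10\lambda^{-c}$. This does not change which functions are polynomial or negligible.

To handle the unknown spread, generate an independent lift for each scale $\rho=B^{-1}(1+\lambda^{-c})^i$ in $[1/B,2B]$. Each is a lift for the training algorithm whose specification is the state itself. After sampling $\mathsf{st}$, the fingerprinter estimates
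$$\rho(\mathsf{st})^2=\tfrac12\,\mathbb E\|F(r)-F(r')\|^2$$
from independent runs and inputs, and uses the lift at the nearest scale. The verifier accepts if any lift accepts.

There are polynomially many lifts, so undetectability follows by a hybrid argument and soundness by a union bound. If $\mathsf{st}$ is $c$-diffuse, polynomially many samples give $\rho=(1\pm2\lambda^{-c})\rho(\mathsf{st})$ w.o.p. The state is then $(\rho,\gamma_0)$-diffuse. An adversary for one lift can simulate all the others, so Theorem 6.1 gives the radius $(1-3\epsilon/4)\rho\ge(1-\epsilon)\rho(\mathsf{st})$. ∎

**Corollary 6.3** (Unforgeability). *Assume the hypotheses of [LS26, Theorem 6.1]: hardness of binary-secret CLWE, pseudorandom functions and symmetric encryption. Let $c,c'>0$, and suppose all states are $(\rho,\lambda^{-c})$-diffuse for a given $\rho\ge1/B$. Then there is an undetectable and sound scheme that is $\Delta$-robust and $O(\Delta)$-unforgeable, with $\Delta\ge\rho\lambda^{-c'}$.*

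*Proof.* In dimension $k=\lambda^3$ and for every polynomial $H$, the cited theorem gives a Gaussian scheme that is $\alpha\sqrt k$-robust and $\alpha'\sqrt k$-unforgeable, where $\alpha$ and $\alpha'$ are both $\Theta(\lambda^{-3/4}\log^{-3/2}\lambda)$. Apply Theorem 6.1 with $\eta=1/\lambda$, so that $\gamma_0=\lambda^{-18}$. Then replace the security parameter with $\lceil\lambda^b\rceil$ for a small enough $b>0$. ∎

### 6.3 Proofs

*Proof of Theorem 6.1.* In the *ideal game*, each $y$ is replaced with $h+g$ for a fresh standard Gaussian $g$. By undetectability of $\Pi_0$, the real and ideal games are indistinguishable even given $P$ and all the states, coins and vectors $h,y$. Indeed, a reduction can sample $P$ and perform everything except the calls to $\mathsf{FP}_0$.

By Theorem 5.1(1), for every fixed $P$ the states and coins in the ideal game are distributed as in ordinary training. This proves undetectability. It also shows that, in the ideal game, the states, the models and the suspect are jointly independent of $P$. Soundness holds because the sketch of a fixed suspect is independent of $\mathsf{sk}_0$.

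Fix an adversary making at most $q$ queries. We establish two properties of the real game.

**Steering succeeds.** We claim that w.o.p. every query $j$ with a diffuse state satisfies
$$\|Pf_{w_j}-y_j\|\le3\eta\sqrt k.\tag{5}$$
Diffuseness may not be efficiently decidable, so we argue indirectly. A *trial* of a state samples a fresh sketch and a fresh Gaussian target, runs $\mathsf{Center}$ and $\mathsf{Steer}$, and tests the inequality in Theorem 5.1(2). For a polynomial $p$, let $E_p$ be the event that some query violates (5) although $p$ independent trials of its state all succeed.

In the ideal game, each query is itself a trial of its state, and is exchangeable with the $p$ extra trials. Hence $\Pr[E_p]\le q/(p+1)$. The event is efficiently testable, so its real probability is at most $q/(p+1)+\mathrm{negl}(\lambda)$. For diffuse states, all the extra trials succeed w.o.p. Since $p$ is an arbitrary polynomial, the claim follows.

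**The sketch preserves the modification.** Let $v_j=f'-f_{w_j}$, and let $S'$ be a fresh copy of $S$. In the ideal game, (1) shows that w.o.p., for every $j$,
$$\big|\,\|Sv_j\|-\|S'v_j\|\,\big|\le\eta/2,\qquad\|Pv_j\|=(1\pm2\eta)\sqrt k\,\|Sv_j\|.$$
This event is efficiently testable, so it also holds w.o.p. in the real game. The first bound in (1) holds for $S'$ in either game. Hence w.o.p.
$$\left|\frac{\|Pv_j\|}{\sqrt k}-\frac{\|v_j\|}\rho\right|\le2\eta\left(1+\frac{\|v_j\|}\rho\right)\quad\text{for all }j.\tag{6}$$

**The reductions.** An adversary for $\Pi_0$ simulates the game and outputs $Pf'$. If some diffuse query has $\|v_j\|\le(\alpha-7\eta)\rho$, then (5) and (6) give $\|Pf'-y_j\|\le\alpha\sqrt k$. So $\mathsf{Ver}_0$ accepts w.o.p.

If instead all queries are diffuse and all $\|v_j\|>(\alpha'+10\eta)\rho$, then for every $j$,
$$\|Pf'-y_j\|/\sqrt k\ge(1-2\eta)(\alpha'+10\eta)-5\eta>\alpha'.$$
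So $\mathsf{Ver}_0$ rejects w.o.p. ∎

The Gaussian scheme below combines two known ideas: placing a PRC in the signs of Gaussian noise [GZS25], and using a dithered periodic detector to cope with an unknown host vector [CW01].

**Lemma 6.4.** *Under Assumption 3.5, for every $\epsilon\in(0,1)$ there is a $(1-\epsilon)\sqrt k$-robust Gaussian scheme in a polynomial dimension $k\ge\lambda^2$ that does not depend on $H$.*

*Proof.* Take an adaptively $(1/2-\epsilon^2/40)$-robust PRC with security parameter $\lambda^2$, and put $\theta=\sqrt{\epsilon/2}$. The key consists of a PRC key and independent uniform phases $u_1,\dots,u_k\in[0,2\pi)$.

To fingerprint $h$, sample a codeword $\chi$ and put $\phi_i=\theta h_i+u_i$. Independently for each $i$, sample $g_i$ with density
$$\varphi(g)\,\big(1+\chi_i\cos\phi_i\,\sin\theta g\big),$$
where $\varphi$ is the standard Gaussian density. To do so, draw $g\sim N(0,1)$, keep it with probability $(1+\chi_i\cos\phi_i\sin\theta g)/2$, and otherwise negate it. Output $h+g$.

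To verify $y'$, sample independent signs $b_i$ with means $\sin(\theta y'_i+u_i)$, and run $\mathsf{Dec}$ on $b$. Soundness follows from that of the PRC.

Replace the codewords with uniform strings. For every fixed $u$, each $g$ is now standard Gaussian, which proves undetectability. Moreover, we may sample the adversary's entire view first, then $u$, and then the strings $\chi$. Given the view and $u$, the signs $\chi_i$ are independent with means $\cos\phi_i\sin\theta g_i$.

Fix a view and a query for which the adversary's output is $y'=h+g+v$ with $\|v\|\le(1-\epsilon)\sqrt k$. The products $\chi_ib_i$ are independent. Averaging over $u_i$ gives
$$\mathbb E[\chi_ib_i]=\tfrac12\sin(\theta g_i)\sin(\theta g_i+\theta v_i).$$
Let $s_i=\sin\theta g_i$. Since $\mathbb Es_i^2=(1-e^{-2\theta^2})/2\ge\theta^2(1-\theta^2)$, w.o.p. every query has $\|s\|\ge\theta(1-\epsilon/2)\sqrt k$. The sine is 1-Lipschitz, so Cauchy–Schwarz gives
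$$\mathbb E\langle\chi,b\rangle\ge\tfrac12\|s\|\,(\|s\|-\theta\|v\|)\ge\epsilon^2k/16.$$
By Hoeffding's inequality, w.o.p. $\langle\chi,b\rangle\ge\epsilon^2k/20$ for every such query.

This event can be tested without the PRC key, so it also holds w.o.p. with real codewords. It says that $b$ is within relative distance $1/2-\epsilon^2/40$ of $\chi$. Adaptive robustness implies that $\mathsf{Dec}$ accepts w.o.p. ∎

### 6.4 Discussion

The real and ideal games are indistinguishable even given the sketch. Hence a party holding fingerprinted models cannot distinguish the verifier's queries from fresh samples of $\mathcal X$. For diffuse algorithms, this gives the inconspicuous black-box verification asked about in [LS26, Remark 4.3]. The statement concerns one audit, since a second audit under the same key repeats the queries.

## 7 Diffuseness of Natural Training Algorithms

Throughout this section we assume that the spread is at least inverse polynomial, and choose $B$ so that it is at least $1/B$.

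### 7.1 Networks with exchangeable neurons

Represent a hidden neuron by the vector $v_j$ of its incoming weights, bias and outgoing weights. Select hidden layers that share no weights, such as every second hidden layer. Suppose that the output distribution of $\mathsf{Train}$ is invariant under permuting the neurons within each selected layer. This holds for any data and loss if those neurons are initialized i.i.d. and the update rule commutes with the permutations, as SGD and Adam do.

Let $\mathsf{Prep}$ perform the entire training run, and let $\mathsf{Run}$ shuffle the selected layers. It fills positions in order, using a block of $\lambda$ coins to choose each neuron among those remaining. Each choice is exponentially close to uniform, so this is a valid decomposition.

For the trained network, let $\tilde v_j$ be $v_j$ minus the average neuron of its layer. Put
$$\rho_*^2=\sum_j\|\tilde v_j\|^2,\qquad R=\max_j\|\tilde v_j\|.$$

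**Proposition 7.1.** *For the weight probe, $\rho(\mathsf{st})=(1\pm\mathrm{negl}(\lambda))\rho_*$, and the state is $(\rho(\mathsf{st}),3R/\rho_*)$-diffuse.*

*Proof.* First take exactly uniform permutations. The mean $\mu$ replaces each neuron with its layer average, so $\|F-\mu\|=\rho_*$ always.

Fix a unit vector $u$, with a block $u_i$ for each position, and fix a prefix of the coins. At most one position is partly decided. Condition also on the neuron in that position. In a layer with $m\ge2$ unfilled positions, Hoeffding's formula [Hoe51] bounds the variance of the contribution to $\langle u,F\rangle$ by
$$\frac1{m-1}\sum_{i,j}\langle u_i,\tilde v_j\rangle^2\le2R^2\sum_i\|u_i\|^2,$$
where $i$ and $j$ range over the remaining positions and neurons. The layers are independent, so the conditional variance is at most $2R^2$.

Two choices for the partly decided position can be coupled so that the outcomes differ by one transposition, which moves $F$ by at most $2\sqrt2R$. The conditional mean therefore has variance at most $2R^2$. Thus $\|C_t\|_{\rm op}\le4R^2$. The constant 3 absorbs the exponentially small sampling errors. ∎

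Whenever $R\le\lambda^{-\Omega(1)}\rho_*$, Theorem 6.2 gives the radius $(1-\epsilon)\rho_*$ from a single training run. If the selected layers hold nearly all the norm and their average neurons are small, then $\rho_*\approx\|w\|$. No sound scheme tolerates the radius $\|w\|$, since it must reject the zero vector. This particular guarantee is Euclidean: another shuffle is a large change and removes the fingerprint.

### 7.2 Gradient descent

Suppose the coins generate a Gaussian vector $z$ in the usual way. Each consecutive block of $\lambda$ coins names a dyadic subinterval of $[0,1]$, most significant digit first. The corresponding coordinate is the Gaussian quantile at its midpoint.

**Proposition 7.2.** *If $F=\Psi(z)$ for an $L$-Lipschitz map $\Psi$, then the state is $(\rho,\,2L\ln\lambda/\rho)$-diffuse for $\rho=\rho(\mathsf{st})$.*

*Proof.* Extend each block with infinitely many random digits to obtain an exact Gaussian $z^*$. Then $\mathbb E\|z-z^*\|^2=2^{-\Omega(\lambda)}$. By Markov's and Doob's inequalities, except with probability $2^{-\Omega(\lambda)}$, we have $\|z-z^*\|\le1$ and $\mathbb E_t\|z-z^*\|^2\le1$ for all $t$.

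A prefix of the coins restricts each coordinate of $z^*$ to an interval. By Fact 3.3, $\Psi(z^*)$ has conditional standard deviation at most $L$ in each direction. Hence $F$ has conditional standard deviation at most $2L$.

The function $\|\Psi(z^*)-\mu\|$ is $L$-Lipschitz. Its mean is within $L$ of its root mean square, which is within $L$ of $\rho$. Fact 3.3 gives $|\,\|F-\mu\|-\rho\,|\le L(\ln\lambda+3)$, with total failure probability less than $\nu$. ∎

**Noisy gradient descent.** In dimension $n\ge\lambda^{\Omega(1)}$, consider
$$w_0=\bar w+\sigma_0z_0,\qquad w_i=w_{i-1}-\kappa\nabla\mathcal L_i(w_{i-1})+\sigma_iz_i\quad(1\le i\le K).$$
The state fixes $\bar w$ and the minibatch losses $\mathcal L_i$. Suppose their gradients are $\beta$-Lipschitz and $\kappa\beta\le1/2$.

**Corollary 7.3.** *For the weight probe, the state is $c$-diffuse for some $c>0$ in each of these cases:*

1. *$\kappa\beta K\le(\ln n)/7$, with no convexity assumption;*
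2. *the losses are convex, $\sigma_0=0$, all other $\sigma_i$ equal $\sigma$, and $\kappa\beta K\le n^{0.9}$. In this case $\rho^2=\Omega\big(n\sigma^2K/(1+\kappa\beta K)\big)$.*

*Proof.* A gradient step multiplies distances by a factor in $[1-\kappa\beta,1+\kappa\beta]$. Total variance is half the expected squared distance between independent copies, and it adds under independent noise. Hence
$$L^2\le\sum_i\sigma_i^2(1+\kappa\beta)^{2(K-i)},\qquad\rho^2\ge\frac n2\sum_i\sigma_i^2(1-\kappa\beta)^{2(K-i)}.$$
Thus $L/\rho\le2e^{3\kappa\beta K}/\sqrt n$, which is at most $2n^{-1/14}$ in the first case.

In the second case the steps are nonexpansive, so $L^2\le\sigma^2K$. Summing the geometric series gives the stated bound on $\rho$, and so $L/\rho=O(n^{-0.05})$. Apply Proposition 7.2. ∎

**Predictions of a two-layer network.** Let
$$f_W(x)=\frac1{\sqrt m}\sum_{j=1}^mb_j\tanh\langle W_j,x\rangle,$$
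with fixed signs $b_j$ and input dimension $d\ge\lambda^{\Omega(1)}$. Initialize each $W_j$ from $N(0,I_d)$. Run $K$ noiseless minibatch gradient steps of size $\kappa\le1$ on the average logistic loss, with $\kappa K\le\sqrt m$. The state fixes the minibatches, whose inputs have norm at most 1. Let $\mathcal X$ be uniform on the unit sphere.

**Corollary 7.4.** *For the prediction probe, the state is $c$-diffuse for some $c>0$ whenever $\rho(\mathsf{st})\ge d^{-0.49}$. If the training inputs span at most $d/2$ dimensions, then $\rho(\mathsf{st})=\Omega(1)$.*

*Proof.* On inputs of norm at most 1, we have $\|\nabla_Wf\|\le1$ and $\|\nabla_W^2f\|_{\rm op}\le m^{-1/2}$. The logistic loss $\ell$ satisfies $|\ell'|\le1$ and $0\le\ell''\le1/4$. So the Hessian of each minibatch loss has eigenvalues in $[-m^{-1/2},2]$. Each step is therefore $(1+\kappa/\sqrt m)$-Lipschitz, and the whole run is $e$-Lipschitz. By Cauchy–Schwarz,
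$$\|f_W-f_{W'}\|^2\le\sum_j\mathbb E_x\langle W_j-W'_j,x\rangle^2=\|W-W'\|_{\rm F}^2/d.$$
Proposition 7.2 applies with $L=e/\sqrt d$.

For the last assertion, use exact Gaussians, which changes the spread negligibly. The components of the $W_j$ orthogonal to the training inputs neither move nor affect training. Given the trained parallel components $W_j^\parallel$, the variance of $f_W(x)$ is
$$\frac1m\sum_j\operatorname{Var}\tanh\big(\langle W_j^\parallel,x\rangle+N(0,\|x^\perp\|^2)\big).$$
Each neuron moves by at most $\kappa K/\sqrt m\le1$, so w.o.p. $\|W_j^\parallel\|=O(\sqrt d)$. For each $j$, a constant fraction of inputs then have $|\langle W_j^\parallel,x\rangle|=O(1)$ and $\|x^\perp\|\ge1/2$. On those inputs the $j$th variance is $\Omega(1)$. ∎

## 8 Limits of Fingerprinting

### 8.1 The radius and the assumption

**Proposition 8.1.** *Suppose that, on an efficiently generated input $(D,\mathsf{spec})$, the algorithm $\mathsf{Prep}$ always outputs the same $c$-diffuse state, with spread $\rho$. For every constant $\epsilon>0$, no undetectable and sound scheme is $(1+\epsilon)\rho$-robust.*

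*Proof.* The adversary averages polynomially many of its own training runs to obtain a suspect $\hat\mu$. By Fact 3.1, $\|\hat\mu-\mu\|\le\epsilon\rho/4$ w.o.p. This suspect is independent of the key, so it is rejected w.o.p.

An ordinary model is within $(1+\epsilon/2)\rho$ of $\hat\mu$ w.o.p. Both this distance and $\rho$ can be estimated efficiently. By undetectability, a fingerprinted model is therefore within $(1+\epsilon)\rho$ of $\hat\mu$ w.o.p. ∎

An assumption of the type used in Theorem 6.2 is also necessary. The algorithm that outputs a uniform vector in $\{\pm1\}^\lambda$ is diffuse, with $\rho=\sqrt\lambda$. A scheme for it with radius $\rho/2$ is an adaptively $1/16$-robust PRC. Such codes have no black-box construction from one-way functions [GGW25].

### 8.2 The condition on prefixes cannot be dropped

An *extremely lossy function* (ELF) [Zha16] is an efficiently samplable function $e$ on $\{\pm1\}^\lambda$ with the following modes. In injective mode, $e$ is injective w.o.p. For every polynomial time bound and inverse-polynomial advantage, there is a lossy mode with polynomial image size that cannot be distinguished from injective mode in that time with that advantage. The time to evaluate $e$ is a fixed polynomial. Zhandry constructs ELFs from the exponential hardness of decisional Diffie–Hellman.

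**Theorem 8.2.** *Assume ELFs exist. There are a training algorithm with outputs in $\mathbb R^{2\lambda}$ and a samplable distribution of specifications such that the following hold w.o.p.*

1. *The output satisfies $\|F-\mu\|=\sqrt\lambda\pm o(1)$ for all coins, and $\|C_0\|_{\rm op}\le2$.*
2. *For any given undetectable and sound scheme, an efficient change of norm $2^{-\lambda}\sqrt\lambda$ makes the verifier reject the fingerprinted model.*

*Proof.* A specification consists of an ELF $e$ in injective mode and a pairwise independent hash function $\psi$ into $\{\pm1\}^\lambda$. Training samples $r\in\{\pm1\}^\lambda$ and outputs
$$\big(2^{-\lambda}r,\ \psi(e(r))\big).$$
By Chebyshev's inequality, w.o.p. over $\psi$, all first and second moments of the second block are within $2^{-\lambda/4}$ of those of a uniform sign vector. This proves the first assertion.

Fix a scheme and consider the following test on $e$. Sample $\psi$ and a key, and fingerprint the specification $(e,\psi)$. Output 1 if the result is a possible output of training and the verifier accepts it after its first block is set to zero. The first condition can be checked by reading $r$ from the first block. The test runs in a fixed polynomial time.

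In a lossy mode, zeroing the first block of a possible output gives one of polynomially many vectors, and this set is independent of the key. By soundness, the test outputs 1 with negligible probability. By ELF security, its probability in injective mode is smaller than every inverse polynomial.

Finally, undetectability implies that the fingerprinted model is a possible output of training w.o.p. So zeroing its first block causes rejection w.o.p. ∎

The theorem allows the fingerprinter to inspect the full code of training. Thus a large spread, distributed evenly over many directions, does not by itself make a model attributable. The way the variation builds up during the run also matters.
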